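\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\pfof}[1]{\noindent{\bf Proof of Theorem \ref{#1}:} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf The Worst-Case Error of the Point Exclusion\\[2mm]
Heuristic for the Smallest Enclosing Ball}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we determine how inaccurate the heuristic algorithm of Nakagawa and Takei for the SEB (smallest enclosing ball) of $n$ points can be. The algorithm updates barycentric coordinates by a recurrence formula of Arimoto-Blahut type, and permanently excludes every point whose coordinate turns negative. We prove that it always converges to the SEB of the remaining points, and that in every dimension it underestimates the radius by a factor of at most $(1/4+C\eps)\sqrt{\ln n}+C$. Here $C$ is an absolute constant, and $\eps$ is the true radius divided by the distance from the origin to the nearest point. A translation makes $\eps$ as small as desired. A configuration on a parabola then shows that the worst-case factor is $\frac14\sqrt{\ln n}+O(1)$. If the computed ball is enlarged about its center until it encloses all the points, its radius is $2-(8+o(1))/\ln n$ times the optimum in the worst case. Both formulas remain true for planar points and for affinely independent points, whereas for collinear points the algorithm is exact once $\eps\le1/2$.
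\end{abstract}

\noindent Keywords: smallest enclosing ball, barycentric coordinate, heuristic algorithm, approximation ratio, path length

\section{Introduction}
Let $P^1,\dots,P^n$ be points of $\mathbb R^d$. Their SEB (smallest enclosing ball) has radius $\sqrt\Gamma$, where
\begin{align}
\Gamma\triangleq\min_{Q\in\mathbb R^d}\max_{1\le i\le n}\|P^i-Q\|^2,
\end{align}
and its center $Q^\ast$ is the minimizing point. Only the points on the surface of the SEB are needed to determine it, so it is tempting to discard points during a computation as soon as they appear unnecessary. We ask how much can be lost in this way by one particular algorithm.

\subsection{Heuristic Algorithm in this Study}
Nakagawa and Takei \cite{NT} transferred the alternating optimization behind the Arimoto-Blahut algorithm to the SEB. They obtained a linear recurrence formula for the barycentric coordinate $\bm\lambda^N$ of a tentative center $Q^N$. Under their {\it rank condition}, which says that the points are affinely independent, $Q^N$ converges to the point of the affine hull equidistant from all $P^i$. This point is $Q^\ast$ if it belongs to the convex hull.

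For all other inputs they proposed a heuristic: when a coordinate $\lambda_i^N$ turns negative, $P^i$ is excluded for good, and the recurrence formula continues on the remaining points. They found four planar points on which the answer is slightly wrong \cite[Example 5]{NT}. For random points in a cube they measured average relative errors between $0.0009$ and $0.0032$ \cite[Example 6]{NT}. They gave no proof of convergence and no bound on the error of the heuristic.

\subsection{Achievements of this Study}
In Theorem \ref{the:conv} we prove that the heuristic converges on every input. Its output is the SEB of the points that are never excluded. Let $Q^\infty$ be the center and $\sqrt{J_\infty}$ the radius of this ball. We measure the error by
\begin{align}
e_1\triangleq\sqrt{\frac{\Gamma}{J_\infty}},\qquad
e_2\triangleq\frac{\|Q^\infty-Q^\ast\|}{\sqrt\Gamma},\qquad
e_3\triangleq\frac{\max_{1\le i\le n}\|P^i-Q^\infty\|}{\sqrt\Gamma}.
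\end{align}
The experiments in \cite{NT} report $e_3-1$ and $e_2\sqrt\Gamma$.

The recurrence formula depends on the position of the origin, and our bounds reflect this through
\begin{align}
\eps\triangleq\frac{\sqrt\Gamma}{h},\qquad h\triangleq\min_{1\le i\le n}\|P^i\|.
\end{align}
The user can make $\eps$ arbitrarily small by translating the points, or by appending a large constant coordinate (cf.\ \cite[Remark 2]{NT}). In Theorem \ref{the:upper} we prove, for every input in every dimension, that
\begin{align}
e_1\le\Big(\frac14+C\eps\Big)\sqrt{\ln n}+C
\end{align}
with an absolute constant $C$. In Theorem \ref{the:line} we show that collinear inputs with $\eps\le1/2$ are solved exactly. In Theorem \ref{the:parabola} we place points on a parabola so that the algorithm excludes them from the vertex onward, until only the last pair is left. Theorem \ref{the:sharp} combines the bounds: over inputs with at most $n$ points and $\eps\le(\ln n)^{-1/2}$,
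\begin{align}
\sup e_1=\frac14\sqrt{\ln n}+O(1),\quad
\sup e_2=1-\frac{8+o(1)}{\ln n},\quad
\sup e_3=2-\frac{8+o(1)}{\ln n}.\label{eqn:sharp}
\end{align}
An arbitrary input point, taken as the center, already achieves $e_2\le1$ and $e_3\le2$. Thus the heuristic has no constant-factor guarantee for the radius of its ball, and in the worst case its center is asymptotically no better than this trivial choice.

The upper bound rests on the following mechanism. A large error requires the center $Q^N$ to travel a long way. Each move of the center increases the dual objective and decreases the norm of its gradient, up to small errors caused by exclusions. The squared distance traveled is then at most about one quarter of the total increase times the logarithm of the factor by which the squared gradient falls. That logarithm is about $\ln n$. On the parabola these estimates are asymptotically equalities.

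\section{Previous Research}
The SEB can be computed exactly by the methods of Welzl \cite{Welzl} and of Fischer, G\"artner and Kutz \cite{FGK}, and to any prescribed accuracy by core-set methods such as \cite{Yil}. These methods allow a point to return after it has been dropped. Ahipa\c{s}ao\u{g}lu and Y{\i}ld{\i}r{\i}m \cite{AY} and Pronzato \cite{Pro} remove points permanently, but only after a test certifies that they lie in the interior of the SEB. The heuristic of \cite{NT} has neither safeguard.

Permanent removal according to the sign of a coordinate has been studied for methods that solve a linear system at each stage. Nakagawa, Watabe and Sabu \cite{NWS} project the equidistant point onto smaller and smaller affine subspaces, and prove that this gives $Q^\ast$ if only one coordinate is negative at each stage. Kosachev \cite{Kos} considers the removal of a most negative coordinate in quadratic minimization over a simplex. He proves that it is coNP-complete to recognize the Hessians for which this rule is always correct. Huntsman \cite[Appendix G.3]{Hun} gives eight points on which a similar recursion for a distance matrix narrowly misses the optimum. These results concern whether the answer is exact. We know of no earlier estimate of the worst-case error of the heuristic of \cite{NT}.

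Our proof bounds the length of a gradient trajectory. The closest result of this kind is due to Gupta, Balakrishnan and Ramdas \cite{GBR}. For unconstrained convex quadratics with condition number $\kappa$, they bound the length by $O(\sqrt{\log\kappa})$ times the initial distance to the optimum. In our problem the feasible face changes during the run, and the bound must be independent of any condition number. We also borrow two familiar ideas. One is that the gradient norm decreases along a convex gradient flow. The other is the description of an iterate by accumulated gradients, as in dual averaging \cite{Nes}. All the estimates that we need are proved below.

\section{Formulation of the Heuristic Algorithm}
We assume throughout that the points are nonzero and not all equal. Repeated points are allowed. The inner product is written $(P,Q)$, and all constants implied by $O(\cdot)$ are absolute.

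\subsection{Function $J(\bm\lambda)$}
Let $\Phi\triangleq(P^1,\dots,P^n)$. For a real vector $\bm\lambda$ with $\sum_i\lambda_i=1$, put $J(\bm\lambda)\triangleq\sum_i\lambda_i\|P^i-\Phi\bm\lambda\|^2$. Expanding the squares gives, whatever the signs of the $\lambda_i$,
\begin{align}
\sum_i\lambda_i\|P^i-X\|^2=J(\bm\lambda)+\|\Phi\bm\lambda-X\|^2,\qquad X\in\mathbb R^d.\label{eqn:identity}
\end{align}
If all $\lambda_i\ge0$, the choice $X=Q^\ast$ shows that $0\le J(\bm\lambda)\le\Gamma$.

\subsection{Recurrence Formula and Exclusion}
Put $w_i\triangleq1/\|P^i\|^2$ and $D\triangleq{\rm diag}(w_1,\dots,w_n)$. The recurrence formula of \cite[Section 5.5]{NT} is $\bm\lambda^{N+1}=(I-\Omega\,{^t}\Phi\Phi)\bm\lambda^N+\bm c$, where
\[
\Omega=\frac1n\Big(D-\frac{D\bm1\,{^t}\bm1D}{{\rm tr}\,D}\Big),\qquad
\bm c=\frac12\,\Omega\;{^t}(\|P^1\|^2,\dots,\|P^n\|^2).
\]
Since $\Omega\bm1=\bm0$, the increment $\bm\lambda^{N+1}-\bm\lambda^N$ is $\frac12\Omega$ applied to the vector of squared distances $\|P^i-\Phi\bm\lambda^N\|^2$. The heuristic therefore takes the following form.

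\medskip
\noindent\underline{Heuristic Algorithm}\quad Start with $S_0=\{1,\dots,n\}$ and $\lambda^0_i=1/n$. At step $N$, let $m_N\triangleq|S_N|$ and $\tau_N\triangleq1/(2m_N)$, and compute for $i\in S_N$
\begin{align}
&Q^N\triangleq\Phi\bm\lambda^N,\qquad g_i\triangleq\|P^i-Q^N\|^2,\qquad
\bar g_N\triangleq\frac{\sum_{j\in S_N}w_jg_j}{\sum_{j\in S_N}w_j},\\
&f_i\triangleq g_i-\bar g_N,\qquad\lambda_i'\triangleq\lambda_i^N+\tau_Nw_if_i.\label{eqn:step}
\end{align}
Exclude $K_N\triangleq\{i\in S_N\mid\lambda'_i<0\}$. That is, put $S_{N+1}\triangleq S_N\setminus K_N$ and
\begin{align}
\lambda_i^{N+1}\triangleq\frac{\lambda_i'}{1+\nu_N}\quad(i\in S_{N+1}),\qquad\nu_N\triangleq\sum_{i\in K_N}|\lambda_i'|.\label{eqn:normalize}
\end{align}
The coordinates of excluded points are zero from then on.

\begin{remark}\rm
The uniform initial vector and the normalization (\ref{eqn:normalize}) are those of \cite[Examples 2 and 4]{NT}. If several coordinates turn negative in the same step, we exclude all of them before applying the recurrence formula again.
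\end{remark}

\subsection{Notation and Basic Estimates}
We write $k_N\triangleq|K_N|$ and
\begin{align}
J_N\triangleq J(\bm\lambda^N),\quad E_N\triangleq\sum_{i\in S_N}w_if_i^2,\quad E_N'\triangleq\sum_{i\in K_N}w_if_i^2,\quad V^N\triangleq Q^{N+1}-Q^N.
\end{align}
The index $N$ is omitted when a single step is discussed. Note that $\sum_{i\in S_N}w_if_i=0$, and that $E_N$ is the minimum of $\sum_{i\in S_N}w_i(g_i-t)^2$ over $t\in\mathbb R$. The sets $S_N$ are nonempty, so
\begin{align}
\sum_N\frac{k_N}{m_N}\le\sum_N\ln\frac{m_N}{m_{N+1}}\le\ln n.\label{eqn:harmonic}
\end{align}

Let $\eta\triangleq\min(\eps,1)$ and $\sigma\triangleq\eps^2/\eta=\max(\eps,\eps^2)$. Put $p_i\triangleq P^i-Q^\ast$ if $\eps\le1$, and $p_i\triangleq P^i$ otherwise. The convex hull of the points has diameter at most $2\sqrt\Gamma$, and hence
\begin{align}
w_-\triangleq\frac1{(1+2\eps)^2h^2}\le w_i\le\frac1{h^2},\qquad 0\le g_i\le4\Gamma,\qquad w_i\|p_i\|^2\le\eta^2.\label{eqn:basic}
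\end{align}
Before the exclusion, the center moves by $U\triangleq\Phi\bm\lambda'-Q^N=\tau\sum_{i\in S_N}w_if_ip_i$. For $i\in K_N$ we have $|\lambda_i'|\le\tau w_i|f_i|$. The Cauchy-Schwarz inequality and $m\tau=1/2$ therefore give
\begin{align}
\|U\|^2\le\frac{\eta^2}2\,\tau E,\qquad\nu\le\frac{\tau\sqrt{kE'}}{h}.\label{eqn:Unu}
\end{align}

\subsection{Representation of $\bm\lambda^N$ by a Quadratic Function}
Put $\pi_N\triangleq\prod_{l<N}(1+\nu_l)$ and $\beta_N\triangleq\pi_N\tau_N$, and define
\begin{align}
\psi_N(X)\triangleq\frac{\|X\|^2}n+\sum_{l<N}\beta_l\big(\|X-Q^l\|^2-\bar g_l\big),\qquad X\in\mathbb R^d.\label{eqn:psi}
\end{align}
This strictly convex quadratic function determines the coordinates of all the remaining points.

\begin{lemma}\label{lem:psi}
For $i\in S_N$ we have $\pi_N\lambda_i^N=w_i\psi_N(P^i)$ and $\pi_N\lambda_i'=w_i\psi_{N+1}(P^i)$. In particular, $K_N=\{i\in S_N\mid\psi_{N+1}(P^i)<0\}$.
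\end{lemma}
\pf The first formula holds for $N=0$ because $w_i\|P^i\|^2=1$. By (\ref{eqn:step}), the first formula for $N$ implies the second. By (\ref{eqn:normalize}), the second implies the first for $N+1$. \fin

\section{Analysis for Convergence of the Heuristic Algorithm}
We first identify the output of the algorithm.

\begin{theorem}\label{the:conv}
The sets $S_N$ are eventually equal to a set $S_\infty$, and the limits $Q^\infty\triangleq\lim Q^N$ and $J_\infty\triangleq\lim J_N$ exist. The ball with center $Q^\infty$ and radius $\sqrt{J_\infty}$ is the SEB of $\{P^i\mid i\in S_\infty\}$, and all these points lie on its surface. Moreover,
\begin{align}
\|Q^\infty-Q^\ast\|^2\le\Gamma-J_\infty.\label{eqn:center}
\end{align}
\end{theorem}

An exclusion may decrease $J_N$. The next lemma limits the total effect of such decreases, in terms of
\begin{align}
H\triangleq\sup_NJ_N\le\Gamma,\qquad A\triangleq\sum_{N=0}^\infty\tau_NE_N.
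\end{align}

\begin{lemma}\label{lem:J}
All $J_N$ are positive, and
\begin{align}
\Big(1-\frac34\eta\Big)A&\le H+\frac\sigma2\,\frac{H^2}\Gamma\ln n,\label{eqn:A}\\
\frac\Gamma{J_{N'}}&\le\frac\Gamma{J_N}+\frac\sigma2\ln n\qquad(N\le N').\label{eqn:reciprocal}
\end{align}
\end{lemma}
\pf Applying (\ref{eqn:identity}) to $\bm\lambda'$ and $X=Q^N$ gives
\[
J(\bm\lambda')=\sum_{i\in S_N}\lambda_i'g_i-\|U\|^2=J_N+\tau E-\|U\|^2.
\]
Since $\lambda'_i<0$ on $K_N$, the same identity with $X=Q^{N+1}$ gives
\[
(1+\nu)J_{N+1}=\sum_{i\in S_{N+1}}\lambda_i'\|P^i-Q^{N+1}\|^2\ge\sum_{i\in S_N}\lambda_i'\|P^i-Q^{N+1}\|^2\ge J(\bm\lambda').
\]
By (\ref{eqn:Unu}), we have $\|U\|^2\le\frac\eta2\tau E$ and $\nu J_{N+1}\le\frac\eta4\tau E+\tau kJ_{N+1}^2/(\eta h^2)$. Thus
\begin{align}
J_{N+1}-J_N\ge\Big(1-\frac34\eta\Big)\tau_NE_N-\delta_N\frac{J_{N+1}^2}\Gamma,\qquad\delta_N\triangleq\frac\sigma2\,\frac{k_N}{m_N}.\label{eqn:Jstep}
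\end{align}
Summing over $N$ and using (\ref{eqn:harmonic}) proves (\ref{eqn:A}).

From (\ref{eqn:Jstep}) we also get $J_N\le J_{N+1}(1+\delta_NJ_{N+1}/\Gamma)$. As $J_0>0$, all $J_N$ are positive. Taking reciprocals and using $1/(1+t)\ge1-t$ gives $\Gamma/J_N\ge\Gamma/J_{N+1}-\delta_N$. Summing again proves (\ref{eqn:reciprocal}). \fin

\pfof{the:conv} The finite sets $S_N$ decrease, so they stabilize. By (\ref{eqn:A}), $A$ is finite. Since $\tau_N\ge1/(2n)$, it follows that $E_N\to0$.

Let $\bm\lambda$ be any limit point of $\bm\lambda^N$. Then the values $\|P^i-\Phi\bm\lambda\|^2$, $i\in S_\infty$, coincide, so they all equal $J(\bm\lambda)$. By (\ref{eqn:identity}), every $X$ satisfies
\[
\max_{i\in S_\infty}\|P^i-X\|^2\ge J(\bm\lambda)+\|\Phi\bm\lambda-X\|^2.
\]
Hence $\Phi\bm\lambda$ is the center, and $J(\bm\lambda)$ the squared radius, of the SEB of these points. Neither depends on the limit point, which proves the convergence. The choice $X=Q^\ast$ gives (\ref{eqn:center}). \fin

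\section{Upper Bound on the Error}

\begin{theorem}\label{the:upper}
There is an absolute constant $C$ such that, for all $d$, all $n$ and all inputs,
\begin{align}
\sqrt{\frac\Gamma{J_\infty}}\le\Big(\frac14+C\eps\Big)\sqrt{\ln n}+C.
\end{align}
\end{theorem}

The proof needs three lemmas. The first two bound the length of the path of the center. The third shows that the excluded points lie near this path.

\subsection{Decrease of $E_N$}
\begin{lemma}\label{lem:E}
Let $(b,c)\triangleq(0,\,4-20\eps^2)$ if $\eps\le1/20$, and $(b,c)\triangleq(18\eps^2,\,1)$ otherwise. Then
\begin{align}
E_{N+1}\le\Big(1+b\,\frac{k_N}{m_N}\Big)E_N-c\,\frac{\|V^N\|^2}{\tau_N}.\label{eqn:E}
\end{align}
\end{lemma}
\pf From $(1+\nu)Q^{N+1}=Q^N+U+\sum_{i\in K_N}|\lambda_i'|P^i$ we obtain
\[
V=U+z,\qquad z\triangleq\sum_{i\in K_N}|\lambda_i'|\,(P^i-Q^{N+1}).
\]
Put $z'\triangleq\tau\sum_{i\in K_N}w_if_ip_i$, so that $\tau\sum_{i\in S_{N+1}}w_if_ip_i=V-z-z'$. By (\ref{eqn:basic}) and (\ref{eqn:Unu}),
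\[
\|z\|\le2\sqrt\Gamma\,\nu\le2\eps\tau\sqrt{kE'},\qquad\|z'\|\le\eps\tau\sqrt{kE'}.
\]
The number $\|P^i-Q^{N+1}\|^2$ differs from $f_i-2(p_i,V)$ by a constant independent of $i$. The minimum property of $E_{N+1}$ therefore gives
\begin{align}
E_{N+1}&\le\sum_{i\in S_{N+1}}w_i\big(f_i-2(p_i,V)\big)^2\nonumber\\
&=E-E'-\frac4\tau(V-z-z',V)+4\sum_{i\in S_{N+1}}w_i(p_i,V)^2\nonumber\\
&\le E-E'-(4-2\eta^2)\frac{\|V\|^2}\tau+12\eps\sqrt{kE'}\,\|V\|.\label{eqn:master}
\end{align}
If $\eps\le1/20$, we bound the last term by $E'+36\eps^2k\|V\|^2\le E'+18\eps^2\|V\|^2/\tau$. Otherwise, we bound it by $\|V\|^2/\tau+36\eps^2k\tau E'\le\|V\|^2/\tau+18\eps^2(k/m)E$. In each case (\ref{eqn:master}) implies (\ref{eqn:E}). \fin

\subsection{Length of the Path of the Center}
Let $T$ be the first $N$ with $E_N\le w_-H^2$. It exists because $E_N\to0$. Define
\begin{align}
\Lambda\triangleq\sum_{N<T}\|V^N\|,\qquad\rho\triangleq\frac\Gamma H\ge1.
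\end{align}

\begin{lemma}\label{lem:length}
We have $\|P^i-Q^T\|\le\sqrt{3H}$ for all $i\in S_T$, and
\begin{align}
\Lambda^2\le\frac Ac\Big\{b\ln n+\ln\big(11(1+2\eps)^2n\rho^2\big)\Big\}.\label{eqn:length}
\end{align}
\end{lemma}
\pf At step $T$ we have $|f_i|\le H$ for all $i\in S_T$, and $\min_{i\in S_T}g_i\le J_T\le H$. Hence $g_i\le3H$ on $S_T$.

For (\ref{eqn:length}) we may assume $T\ge1$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:E},
\[
\Lambda^2\le A\sum_{N<T}\frac{\|V^N\|^2}{\tau_NE_N}\le\frac Ac\sum_{N<T}\Big(b\,\frac{k_N}{m_N}+1-\frac{E_{N+1}}{E_N}\Big).
\]
We bound $1-E_{N+1}/E_N$ by $\ln(E_N/E_{N+1})$ for $N\le T-2$, and by $1$ for $N=T-1$. The last sum is then at most $b\ln n+1+\ln(E_0/E_{T-1})$. Finally, $E_{T-1}>w_-H^2$ and $E_0\le\sum_iw_i(g_i-2\Gamma)^2\le4n\Gamma^2/h^2$. Since $4e<11$, this proves (\ref{eqn:length}). \fin

\subsection{Position of the Excluded Points}
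\begin{lemma}\label{lem:excluded}
Assume $\eps\le1/20$. For $i\in K_N$,
\begin{align}
\|P^i-Q^{N+1}\|\le\sqrt H+2\sqrt{A/c}+9\eps\sqrt\Gamma.
\end{align}
\end{lemma}
\pf Put $t_l\triangleq\tau_0+\dots+\tau_l$ and $B_l\triangleq\beta_0+\dots+\beta_l$. We work with the averaged center $Z\triangleq B_N^{-1}\sum_{l\le N}\beta_lQ^l$, which satisfies $Q^{N+1}-Z=\sum_{l\le N}(B_l/B_N)V^l$.

The sequence $\pi_l$ is nondecreasing, and so are its weighted running averages $B_l/t_l$. Hence $B_l/B_N\le t_l/t_N$. By Lemma \ref{lem:E} with $b=0$,
\begin{align}
\|Q^{N+1}-Z\|^2&\le\frac1c\Big(\sum_{l\le N}\frac{t_l}{t_N}\sqrt{\tau_l(E_l-E_{l+1})}\Big)^2\nonumber\\
&\le\frac1c\Big(\sum_{l\le N}\frac{t_l\tau_l}{t_N^2}\Big)\Big(\sum_{l\le N}t_l(E_l-E_{l+1})\Big)\le\frac Ac.\label{eqn:lag}
\end{align}
In the last line, the first sum is at most $1$, and the second equals $\sum_{l\le N}\tau_lE_l-t_NE_{N+1}$.

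Choose $j\in S_{N+1}$ with $\|P^j-Q^{N+1}\|^2\le J_{N+1}\le H$. Put $r_i\triangleq\|P^i-Z\|$ and $r_j\triangleq\|P^j-Z\|$. By Lemma \ref{lem:psi}, $\psi_{N+1}(P^i)<0\le\psi_{N+1}(P^j)$. The first inequality and $\bar g_l\le4\Gamma$ imply $\|P^i\|^2<4\Gamma nB_N$.

Up to an additive constant, $\psi_{N+1}(X)$ equals $\|X\|^2/n+B_N\|X-Z\|^2$. Using $\|P^j-P^i\|\le r_i+r_j$ and $\|P^j\|\le(1+2\eps)\|P^i\|$, we get
\[
r_i^2-r_j^2<\frac{\|P^j\|^2-\|P^i\|^2}{nB_N}\le(r_i+r_j)\frac{(2+2\eps)\|P^i\|}{nB_N}\le(r_i+r_j)\frac{8(1+\eps)\Gamma}{h}.
\]
Thus $r_i\le r_j+9\eps\sqrt\Gamma$. The lemma follows by using (\ref{eqn:lag}) once for $P^i$ and once for $P^j$. \fin

\pfof{the:upper} We claim that
\begin{align}
\sqrt\rho\le\Big(\frac14+C'\eps\Big)\sqrt{\ln n}+C'\label{eqn:claim}
\end{align}
for an absolute constant $C'$. If $\rho\le(1/16+\sigma)\ln n$, this holds because $1/16+\sigma\le(1/4+2\eps)^2$. So assume $\rho>(1/16+\sigma)\ln n$. Then $\sigma\ln n/(2\rho)\le\min(8\sigma,1/2)\le8\eta$, and (\ref{eqn:A}) gives
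\begin{align}
A\le(1+O(\eta))H.\label{eqn:AH}
\end{align}

(i) Let $\eps\le1/20$. The polygonal path $Q^0,\dots,Q^T$ lies in the ball of radius $\Lambda/2$ about its arc-length midpoint. Every index belongs to $S_T$ or to some $K_N$ with $N<T$. Lemmas \ref{lem:length} and \ref{lem:excluded} therefore yield
\[
\sqrt\Gamma\le\frac\Lambda2+\sqrt{3H}+2\sqrt{A/c}+9\eps\sqrt\Gamma.
\]
Here $9\eps<1/2$, and $A/c\le(1+O(\eps))H/4$ by (\ref{eqn:AH}). Dividing by $\sqrt H$ and inserting (\ref{eqn:length}), we obtain
\[
\sqrt\rho\le\Big(\frac14+O(\eps)\Big)\sqrt{\ln(14n\rho^2)}+O(1).
\]
This implies $\rho=O(\ln n)$. Consequently $\sqrt{\ln(14n\rho^2)}=\sqrt{\ln n}+O(1)$, and (\ref{eqn:claim}) follows.

(ii) Let $\eps>1/20$. A remaining point farthest from $Q^N$ has $f_i\ge0$, so it is not excluded at step $N$. Hence $\max_{i\in S_N}\|P^i-Q^N\|$ decreases by at most $\|V^N\|$ in this step, and
\begin{align}
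\sqrt\Gamma\le\max_{1\le i\le n}\|P^i-Q^0\|\le\Lambda+\sqrt{3H}.\label{eqn:farthest}
\end{align}
With (\ref{eqn:length}) and (\ref{eqn:AH}), this gives $\rho=O(\eps^2\ln n+\ln\rho)$. Thus $\rho=O(\eps^2\ln n)$, and (\ref{eqn:claim}) follows again.

Finally, (\ref{eqn:reciprocal}) gives $\Gamma/J_\infty\le\rho+\frac\sigma2\ln n$. Adding $\eps\sqrt{\ln n}$ to the right-hand side of (\ref{eqn:claim}) increases its square by at least $(\eps/2+\eps^2)\ln n\ge\frac\sigma2\ln n$. So the theorem holds with $C=C'+1$. \fin

\begin{remark}\rm
Lemmas \ref{lem:J}--\ref{lem:length} and (\ref{eqn:farthest}) hold for all $\eps$ and for any nonnegative initial vector with sum $1$ and $J_0>0$. Using (\ref{eqn:farthest}) in case (i) as well, we obtain Theorem \ref{the:upper} for every such initial vector, with $1/2$ in place of $1/4$.
\end{remark}

\section{Lower Bound on the Error}
\subsection{Points on a Line}
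Before constructing bad inputs, we show that one dimension is not enough when $\eps$ is small.

\begin{theorem}\label{the:line}
If the points are collinear and $\eps\le1/2$, then $Q^\infty=Q^\ast$ and $J_\infty=\Gamma$.
\end{theorem}
\pf By Theorem \ref{the:conv}, it suffices to show that neither endpoint is ever excluded. Suppose that this first happens at step $N$. Let $x_i\in[0,2\sqrt\Gamma]$ be the coordinate of $P^i$ on the line, measured from an excluded endpoint. Let $q\ge0$ and $q'$ be the coordinates of $Q^N$ and $\Phi\bm\lambda'$. Put $\mu_j\triangleq\sum_{i\in S_N}w_ix_i^j$. These sums are positive, since the other endpoint belongs to $S_N$.

On the line, $\psi_{N+1}=c_2x^2+c_1x-c_0$ with $c_2,c_0>0$. By Lemma \ref{lem:psi} and the Cauchy-Schwarz inequality,
\[
\pi_N\Big(q'-\frac{\mu_2}{\mu_1}\Big)=c_2\Big(\mu_3-\frac{\mu_2^2}{\mu_1}\Big)+c_0\Big(\frac{\mu_0\mu_2}{\mu_1}-\mu_1\Big)\ge0.
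\]
On the other hand, the exclusion requires $q^2<\bar g_N$, which means $q<\mu_2/(2\mu_1)$. It also gives $f_i\le g_i-q^2\le x_i^2$. Hence $q'-q\le\tau\mu_3\le2\sqrt\Gamma\,\tau\mu_2$. Since $\mu_1\le2m\sqrt\Gamma/h^2$, the last quantity is at most $2\eps^2\mu_2/\mu_1\le\mu_2/(2\mu_1)$. Thus $q'<\mu_2/\mu_1$, a contradiction. \fin

\subsection{Points on a Parabola}
Let $L$ be a large integer, let $h\ge L$, and put
\begin{align}
\alpha\triangleq4+L^{-1/2},\qquad G\triangleq\Big\{0,\frac1L,\frac2L,\dots,L\Big\},\qquad M(x)\triangleq\big\lceil Le^{L-x}(1+16e^{-x})\big\rceil.
\end{align}
For each $x\in G$ and each of the two signs, the input contains $M(x)$ copies of the point
\begin{align}
{^t}\big(h+x,\ \pm\sqrt{\alpha x}\,\big)\in\mathbb R^2.\label{eqn:points}
\end{align}
We call $x$ the {\it position} of this point. The number of points is $n_L=\Theta(L^2e^L)$, and their smallest norm is $h$. The squared distance from (\ref{eqn:points}) to the point ${^t}(h+q,0)$ is
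\begin{align}
g(x)=(x-q)^2+\alpha x.\label{eqn:g}
\end{align}

\begin{theorem}\label{the:parabola}
For all sufficiently large $L$ and all $h\ge L$, this input satisfies
\begin{align}
Q^\ast={^t}\Big(h+\frac{L+\alpha}2,\,0\Big),\quad\Gamma=\frac{(L+\alpha)^2}4,\qquad Q^\infty={^t}(h+L,\,0),\quad J_\infty=\alpha L.
\end{align}
The set $S_\infty$ consists of the points at position $L$.
\end{theorem}

The exponential decay of $M(x)$ keeps the center within a distance of about $3$, along the axis, from the leftmost remaining position. The parabola widens just fast enough for that position to be nearer to the center than the average. The term $16e^{-x}$ serves to start the process.

To make this precise, let $w(x)\triangleq1/\big((h+x)^2+\alpha x\big)$ be the weight $w_i$ at position $x$. For $a\in G$ and $j=0,1,2,3$, define
\begin{align}
\mu_j(a)\triangleq\sum_{x\in G,\ x>a}M(x)w(x)(x-a)^j.
\end{align}
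The Cauchy-Schwarz inequality gives $\mu_1/\mu_0\le\mu_2/\mu_1\le\mu_3/\mu_2$ for $a<L$.

\begin{lemma}\label{lem:moment}
For large $L$, uniformly in $h\ge L$ and in $a\in G$ with $a\le L-1$, the ratios $\mu_{j+1}(a)/\mu_j(a)$, $j=0,1,2$, lie between two positive absolute constants, and
\begin{align}
\frac{\mu_3(0)}{\mu_2(0)}=2+O\Big(\frac1L\Big),\qquad\frac{\mu_3(a)}{\mu_2(a)}-\frac{\mu_2(a)}{2\mu_1(a)}\le2+O\Big(\frac1L\Big).
\end{align}
\end{lemma}
\pf The calculation is given in Appendix \ref{app:moment}. \fin

\pfof{the:parabola} For $q=(L+\alpha)/2$, the convex function (\ref{eqn:g}) equals $q^2$ at both $x=0$ and $x=L$. So the disk of radius $q$ about ${^t}(h+q,0)$ encloses the input. Its center lies in the triangle formed by the points at positions $0$ and $L$. By (\ref{eqn:identity}), this disk is the SEB.

We now follow the algorithm. By symmetry, points at the same position always have equal coordinates, and $Q^N={^t}(h+q_N,0)$ for some $q_N$. On the parabola, $\psi_N$ is a quadratic polynomial in $x$ with positive leading coefficient, which we write $\psi_N(x)$. By Lemma \ref{lem:psi}, $q_N$ is the mean of the remaining positions under the weights $M(x)w(x)\psi_N(x)$.

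(i) {\it Up to the first exclusion.} Write $\psi_N(x)=c_0+c_1x+c_2x^2$. For $N=0$ we have $c_1\ge0$. Suppose that no point has been excluded before step $N$ and that $c_1\ge0$. Then $c_0=\psi_N(0)\ge0$. With $\mu_j=\mu_j(0)$, Lemma \ref{lem:moment} gives
\[
q_N\le\frac{c_0\mu_1+c_1\mu_2+c_2\mu_3}{c_0\mu_0+c_1\mu_1+c_2\mu_2}\le\frac{\mu_3}{\mu_2}\le\frac\alpha2.
\]
So the linear coefficient $\alpha-2q_N$ of (\ref{eqn:g}) is nonnegative, and the same is true for $\psi_{N+1}$. In particular, $\psi_{N+1}$ is increasing on $[0,L]$. Hence, immediately after the first exclusion, the following condition holds for some $a\in G$:
\begin{align}
\text{the remaining positions are exactly those with }x>a,\text{ and }\psi_N(a)<0.\label{eqn:invariant}
\end{align}

(ii) {\it Preservation of (\ref{eqn:invariant}).} Assume (\ref{eqn:invariant}) with $a\le L-1$. Put $y\triangleq x-a$, $\gamma\triangleq1/L$ and $\mu_j=\mu_j(a)$. If $c_2$ is the leading coefficient of $\psi_N$, then
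\[
\psi_N(x)=c_2\,y(y-\gamma)+\frac{\psi_N(a+\gamma)}\gamma\,y+\frac{|\psi_N(a)|}\gamma\,(y-\gamma).
\]
All three terms are nonnegative at the remaining positions. The mean of $y$ is therefore at most the largest of the three corresponding means:
\[
q_N-a\le\max\Big\{\frac{\mu_3-\gamma\mu_2}{\mu_2-\gamma\mu_1},\ \frac{\mu_2}{\mu_1},\ \frac{\mu_2-\gamma\mu_1}{\mu_1-\gamma\mu_0}\Big\}\le\frac{\mu_3}{\mu_2}+O\Big(\frac1L\Big).
\]
With $q=q_N$ in (\ref{eqn:g}), we have $g(x)-g(a)=y^2+(\alpha-2(q_N-a))y$. Averaging with the weights $M(x)w(x)$ and using Lemma \ref{lem:moment}, we get
\[
\bar g_N-g(a)=\frac{2\mu_1}{\mu_0}\Big\{\frac\alpha2+\frac{\mu_2}{2\mu_1}-(q_N-a)\Big\}\ge\frac{2\mu_1}{\mu_0}\Big\{\frac1{2\sqrt L}-O\Big(\frac1L\Big)\Big\}>0.
\]
By (\ref{eqn:psi}), $\psi_{N+1}(a)<\psi_N(a)<0$. The set $\{x\mid\psi_{N+1}(x)<0\}$ is thus an interval containing $a$. So the positions excluded at step $N$ form an initial segment, possibly empty, of the remaining ones. Hence (\ref{eqn:invariant}) holds for $N+1$ with some $a'\ge a$.

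(iii) {\it The end of the run.} By Theorem \ref{the:conv}, the points of $S_\infty$ are equidistant from $Q^\infty$. The function (\ref{eqn:g}) takes each value at most twice, so these points occupy at most two positions. The run therefore cannot remain in (i) or (ii) forever, and (\ref{eqn:invariant}) is eventually reached with $L-1<a<L$.

From then on, $q_N\in(L-1,L]$, and so (\ref{eqn:g}) is increasing on $[L-1,L]$. The points at position $L$ are the farthest ones and are never excluded. They span a diameter of the disk with center ${^t}(h+L,0)$ and radius $\sqrt{\alpha L}$. All other remaining points are interior to this disk, because $(L-x)^2<\alpha(L-x)$ for $L-1<x<L$. By Theorem \ref{the:conv}, this disk is the output, and only position $L$ remains. \fin

\section{Worst-Case Error}
The two bounds now meet.

\begin{theorem}\label{the:sharp}
Let $0<\eps_n\le(\ln n)^{-1/2}$. Take suprema over all inputs with at most $n$ points and $\eps\le\eps_n$. Then the three formulas (\ref{eqn:sharp}) hold as $n\to\infty$. They also hold if the inputs are restricted to distinct points in the plane, or to points satisfying the rank condition.
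\end{theorem}
\pf Theorem \ref{the:upper} gives $e_1\le\frac14\sqrt{\ln n}+2C$. By (\ref{eqn:center}) and the triangle inequality,
\[
e_2\le\sqrt{1-e_1^{-2}}\le1-\frac1{2e_1^2}\le1-\frac{8-o(1)}{\ln n},\qquad e_3\le1+e_2.
\]

For the lower bounds, take the largest $L$ with $n_L\le n$, so that $L=\ln n-O(\ln\ln n)$. Choose $h\ge L$ so large that $\eps<\eps_n$. By Theorem \ref{the:parabola},
\[
e_1=\frac{L+\alpha}{2\sqrt{\alpha L}}=\frac14\sqrt L+O(1),\qquad e_2=1-\frac{2\alpha}{L+\alpha},\qquad e_3=2-\frac{2\alpha}{L+\alpha},
\]
where $e_3$ is attained at the vertex of the parabola. This proves (\ref{eqn:sharp}).

It remains to perturb this input. We first choose $h$ so that no $\lambda_i'$ is ever exactly zero. Fix nonempty sets $S_0\supset\dots\supset S_N$, and run the formulas with these prescribed sets, normalizing by the sum of the retained coordinates. Each $\lambda_i'$ at step $N$ is then a rational function of $h$. As $h\to\infty$ we have $w_i\to0$, while $g_i$ depends on $h$ only through the barycentric coordinate. By induction, $\lambda_i'\to1/|S_N|$, so this rational function has finitely many zeros. There are countably many choices of the sets. Hence all but countably many $h$ have the required property.

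For such an $h$, choose $N$ with $S_N=S_\infty$. By continuity, every sufficiently small perturbation of the points leaves $S_0,\dots,S_N$ unchanged. We may perturb within $\mathbb R^2$ to make the points distinct, or within $\mathbb R^{n_L-1}$ to make them affinely independent.

The perturbed output is the SEB of a subset of $S_N$. As the perturbation tends to zero, its squared radius is therefore at most $\alpha L+o(1)$, and the first component of its center is $h+L+o(1)$. Since $Q^\ast$ and $\Gamma$ depend continuously on the points, each of $e_1,e_2,e_3$ is at least its unperturbed value minus $o(1)$. \fin

\begin{remark}\rm
The bad inputs do not require a distant origin. Theorem \ref{the:parabola} allows $h=L$, for which $\eps$ is close to $1/2$. They do require many points, since $\frac14\sqrt{\ln n}$ exceeds $1$ only for $n>e^{16}$. Our results are asymptotic, and they do not contradict the small errors observed in \cite{NT} for $n\le256$.
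\end{remark}

\section{Conclusion and Future Work}
We proved that the heuristic algorithm of Nakagawa and Takei converges on every input, and we bounded its error independently of the dimension. When the points are translated far enough from the origin, the radius is underestimated by a factor of $\frac14\sqrt{\ln n}+O(1)$ in the worst case. The enclosing ball about the computed center is then too large by a factor of $2-(8+o(1))/\ln n$ in the worst case. One planar family attains both formulas, and the rank condition does not improve them.

We have not decided whether the term $C\eps\sqrt{\ln n}$ in Theorem \ref{the:upper} is necessary. When some points lie very close to the origin, a single step can leave the simplex by a large amount, and the worst case might then be larger. A proof that the error is small for random points also remains open.

\appendix
\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}
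Put $y\triangleq x-a$, $\ell\triangleq L-a\ge1$ and $\theta\triangleq16e^{-a}\in(0,16]$. The number rounded in the definition of $M(x)$ is at least $L$, so
\[
M(x)=\big(1+O(1/L)\big)\,Le^{\ell}\,(e^{-y}+\theta e^{-2y}).
\]
For $h\ge L\ge5$, the logarithmic derivative of $1/w(x)$ lies in $[0,3/L]$. Hence $1-3y/L\le w(x)/w(a)\le1$. For $j\le4$, the functions $y^j(e^{-y}+\theta e^{-2y})$ have bounded integral and bounded total variation on $[0,\infty)$. Their Riemann sums with mesh $1/L$ thus have error $O(1/L)$, and
\[
\mu_j(a)=w(a)L^2e^\ell\big(I_j+O(1/L)\big),\qquad I_j\triangleq\int_0^\ell y^j(e^{-y}+\theta e^{-2y})\,dy.
\]
Since $\ell\ge1$, the integrals $I_0,\dots,I_3$ lie between two positive absolute constants. This proves the assertion on the ratios. It also shows that changing each $I_j$ by $O(1/L)$ changes their ratios by $O(1/L)$.

If $a\le L/2$, we may therefore replace $\ell$ by $\infty$, which gives $I_j=j!\,(1+2^{-j-1}\theta)$. For $a=0$ we have $\theta=16$ and $I_3/I_2=2$. In general,
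\[
\frac{I_3}{I_2}-\frac{I_2}{2I_1}=2-\theta\Big(\frac3{16+2\theta}-\frac1{8+2\theta}\Big)\le2.
\]

If $a>L/2$, we may instead replace $\theta$ by $0$. Then $I_j=j!\,F_{j+1}$, where $F_j\triangleq e^{-\ell}\sum_{s\ge j}\ell^s/s!$. The quantity
\[
1-\frac{F_{j+1}}{F_j}=\Big(\sum_{s\ge0}\frac{j!\,\ell^s}{(j+s)!}\Big)^{-1}
\]
increases with $j$. Thus $F_4/F_3\le F_3/F_2\le1$, and
\[
\frac{I_3}{I_2}-\frac{I_2}{2I_1}=3\frac{F_4}{F_3}-\frac{F_3}{F_2}\le2.
\]
\fin

\end{document}
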